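# Well-conditioned Normalizing Flows beyond Log-concavity: A Characterization and an Exponential Benefit of Gaussian Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing flows are trained through their Jacobians, so it matters which distributions they can represent with a well-conditioned Jacobian. Lee, Pabbaraju, Sevekari and Risteski (2021) showed that affine coupling flows can do this for smooth, strongly log-concave distributions padded with independent Gaussians. They left open how far beyond log-concavity this extends. Their result also does not show that padding is ever needed.

We answer both questions in every fixed dimension $d\ge3$, up to polynomial equivalence. A smooth dissipative density, padded with $d$ Gaussians, has polynomially conditioned flows if and only if its superlevel sets are approximate Lipschitz retracts of $\mathbb R^d$. The padding cannot be removed. We construct a mixture of $\mathrm{poly}(n)$ spherical Gaussians in $\mathbb R^3$ for which every accurate unpadded flow, of any architecture, has conditioning $e^{\Omega(n^2)}$. After appending a *single* Gaussian coordinate, affine coupling flows achieve $\mathrm{poly}(n)$ at every accuracy. The obstruction comes from the wild arc of Fox and Artin.

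## 1 Introduction

A normalizing flow writes a distribution as the image of a Gaussian under a diffeomorphism $f$. Its likelihood involves $\det Df$, so one wants the singular values of $Df$ to stay away from $0$ and $\infty$ as the approximation improves.

Koehler et al. (2021) observed that trained flows are better conditioned when the data are padded with independent Gaussians. Lee et al. (2021) then considered densities $p\propto e^{-U}$ with $I\preceq\nabla^2U\preceq\kappa I$. They approximated $p\times\mathcal N(0,I_d)$ by affine coupling flows with conditioning $\kappa^{O(1)}$, independently of the accuracy.

This class cannot exhibit a superpolynomial benefit of padding, because the theorem of Caffarelli (2000) already gives an unpadded transport with bi-Lipschitz constant $\sqrt\kappa$. There is also reason to doubt that a few independent coordinates could help elsewhere. The sublevel sets of the padded potential $U(x)+|v|^2/2$ deformation retract onto those of $U$, so separated modes and holes survive padding.

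**Question:** *Which distributions have well-conditioned flows after Gaussian padding, and do any of them need the padding?*

We show that the relevant property of a convex set is that $\mathbb R^d$ retracts onto it by a Lipschitz map. A slightly relaxed form of this property is necessary and sufficient for padded flows. Unpadded flows must also respect the way a superlevel set is embedded in space. We exploit this with two distant Gaussians joined by a thin thread of high density, arranged in a chain stitch. Without padding, this distribution is exponentially hard, as if the thread were absent. With one more coordinate it is easy.

## 2 Overview of results

### 2.1 Notation

We write $\gamma_m$ for the standard Gaussian on $\mathbb R^m$ and for its density, and $\gamma_m|_{\mathcal C}$ for its conditioning on $\mathcal C$. Balls $B(x,r)$ are closed, and $B_r=B(0,r)$. The Wasserstein-1 distance is $W_1$. The letters $c,C$ denote positive constants that depend at most on the dimension.

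**Definition 1.** An *affine coupling block* is a map $(x_S,x_{S^c})\mapsto(x_S,\ x_{S^c}\odot s(x_S)+t(x_S))$ with $s>0$. An *affine coupling network* is a finite composition of such blocks, in which $S,s,t$ may vary.

**Definition 2.** Let $K\ge1$ and $0<\epsilon\le1/4$. A *$(K,\epsilon)$-flow* for a density $q$ on $\mathbb R^m$ is a $C^1$ diffeomorphism $f$ of $\mathbb R^m$, together with a ball $\mathcal C=B_R$ of Gaussian mass at least $1-\epsilon$, such that

1. the singular values of $Df$ lie in $[1/K,K]$ on $\mathcal C$;
2. $W_1(f_\#(\gamma_m|_{\mathcal C}),q)\le\epsilon$.

We let $K_k(p)$ be the infimum of those $K$ for which $p\times\gamma_k$ has a $(K,\epsilon)$-flow for every $\epsilon$.

Thus $K_0(p)$ is the best conditioning without padding, and the bound of Lee et al. reads $K_d(p)\le\kappa^{O(1)}$.

**Definition 3.** For $N\ge2$, a density $p\propto e^{-U}$ is *$N$-regular* if $U\in C^2$ and, for all $x$,
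$$\|\nabla^2U(x)\|\le N,\qquad \langle x,\nabla U(x)\rangle\ge |x|^2/N-N.$$

These are the usual smoothness and dissipativity assumptions of non-convex sampling. The densities of Lee et al., translated to have mode $0$, satisfy them with $N=\max(\kappa,2)$.

**Definition 4.** The *retraction constant* $\Lambda(p)$ is the infimum of those $L\ge1$ with the following property. For every $0<a\le\max p$, some $L$-Lipschitz map $\rho:\mathbb R^d\to\{p\ge a/L\}$ fixes every point of $\{p\ge a\}$.

If the superlevel sets of $p$ are convex, nearest-point projection gives $\Lambda(p)=1$.

### 2.2 Main results

The first theorem determines how far the conclusion of Lee et al. extends.

**Theorem 1.** *Let $p$ be an $N$-regular density on $\mathbb R^d$, $d\ge1$.*

*(a) For every $k\ge0$, $\ \Lambda(p)\le 8K_k(p)^{2(d+k)}$.*

*(b) $K_d(p)\le(N\Lambda(p))^{C}$. For every $\epsilon$, this bound is achieved by an affine coupling network with polynomial non-linearities.*

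The second shows that part (b) fails exponentially without padding.

**Theorem 2.** *For all large $n$ there is an $n^C$-regular mixture $p_n$ of $2n^5+3$ spherical Gaussians in $\mathbb R^3$ with the following properties.*

*(a) $K_k(p_n)\le n^C$ for every $k\ge1$. This is achieved by affine coupling networks with polynomial non-linearities.*

*(b) Every $(K,\epsilon)$-flow for $p_n$ satisfies*
$$K\ge c\,\min\big(e^{n^2/12},\ n^{-2}\epsilon^{-1/50}\big).$$

*Moreover, for each $d\ge4$ and all large $n$, some $n^C$-regular density on $\mathbb R^d$ has $K_d\le n^C$ and $K_0\ge e^{n^2/(5d)}$.*

**Remark 1.** The lower bounds hold for every architecture and depth. At accuracy $\epsilon=e^{-5n^2}$, unpadded flows for $p_n$ need $K\ge c\,\epsilon^{-1/60}$, while one padded coordinate gives $K=\mathrm{polylog}(1/\epsilon)$.

**Remark 2.** The gap is the largest possible, up to the polynomial in the exponent. Every $N$-regular density has $K_0\le e^{CN^3}$ (Appendix B.5). Also, by Theorem 1, any fixed amount of padding is at most polynomially better than $d$ coordinates.

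**Remark 3.** The proof writes $p_n$ as an $n^C$-Lipschitz image of $\gamma_4$, so $p_n$ has a polynomial log-Sobolev constant. Smoothness and a log-Sobolev inequality therefore do not give polynomial conditioning without padding.

**Remark 4.** Unlike the exponent of Lee et al., the exponent in Theorem 1(b) depends on $d$. This is unavoidable. The mixture $\frac12\mathcal N(0,I_d)+\frac12\mathcal N(0,4I_d)$ is $O(d)$-regular and has $\Lambda=1$. Its two halves are separated by the shell $1.3\sqrt d\le|x|\le1.7\sqrt d$, which has mass $e^{-\Omega(d)}$. The Poincaré inequality for $\gamma_{d+k}|_{\mathcal C}$ then forces $K_k\ge e^{\Omega(d)}$ for every $k$.

**Remark 5.** As in Lee et al., conditioning refers to the whole network, and we do not bound the number of blocks.

## 3 Preliminaries

### 3.1 The Fox–Artin arc

Fox and Artin stack copies of a three-strand tangle into a two-sided infinite chain. They shrink the copies towards two points and obtain an arc in $S^3$ whose complement is not simply connected. Deleting the two endpoints turns $S^3$ into $\mathbb R\times S^2$, where the chain is periodic. After rounding corners, their result takes the following form, with $S^2=\mathbb R^2\cup\{\infty\}$.

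**Fact 1** (Fox and Artin, 1948, Example 1.1). *There is a smooth embedding $\alpha:\mathbb R\to\mathbb R\times\mathbb R^2$ with $\alpha(t+1)=\alpha(t)+e_1$ such that, for $\Gamma=\alpha(\mathbb R)$, the space $(\mathbb R\times S^2)\setminus\Gamma$ is not simply connected.*

Our densities use only finitely many periods of this smooth curve.

### 3.2 Affine couplings and diffeomorphisms

The next lemma is a real version of an argument of Andersén (1990) and Andersén and Lempert (1992). A proof is included in Appendix D.

**Lemma 1.** *For $m\ge2$, every orientation-preserving $C^1$ diffeomorphism of $\mathbb R^m$ is, on any given ball, a $C^1$ limit of affine coupling networks with polynomial non-linearities.*

Suppose such a diffeomorphism $f$ sends $\gamma_m$ exactly to $q$ and has singular values in $[1/K,K]$. For any network $g$,
$$W_1(g_\#(\gamma_m|_{\mathcal C}),q)\le\sup_{\mathcal C}|g-f|+K\,W_1(\gamma_m|_{\mathcal C},\gamma_m).$$
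Choosing $\mathcal C$ large and then applying Lemma 1 gives affine coupling $(2K,\epsilon)$-flows for every $\epsilon$. So it suffices to construct exact transports.

### 3.3 Polynomially controlled maps

In the upper bounds we fix the dimension and a parameter $M\ge2$. A quantity is *polynomial* if it is at most $M^C$. The letter $P$ denotes a polynomial quantity that may grow from line to line, and $\Delta$ denotes a nonnegative quantity of size $O(\log M)$.

**Definition 5.** A $C^2$ diffeomorphism $\Phi$ of $\mathbb R^m$ is *controlled* if $\Phi$, $\Phi^{-1}$ and their first two derivatives have norm at most $(M+|z|)^C$ at every point $z$. The set $\Phi(B_1)$ is then a *controlled ball*.

A composition of boundedly many controlled maps is controlled. In statements using these terms, the constants in the conclusion depend only on the dimension and the constants in the hypotheses. In particular, they are uniform over level sets.

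We normalize potentials to have minimum $0$. An $N$-regular potential has its minimizer in $B_N$, and so
$$|\nabla U(x)|\le N(|x|+N),\qquad U(x)\le \tfrac N2(|x|+N)^2. \tag{1}$$
Its radial derivative is at least $|x|/(2N)$ for $|x|\ge2N$. Hence
$$\partial_rU(x)\ge\frac{|x|}{2N},\qquad U(x)\ge\frac{|x|^2}{8N}\qquad\text{for }|x|\ge4N. \tag{2}$$
Thus sublevel sets of polynomial height lie in $B_P$, and regular densities are Lipschitz. We put $h^*=41N^3$, so that $U<h^*$ on $B_{8N}$. Gaussian padding preserves $N$-regularity.

## 4 Proof Sketch of Theorems 1 and 2

### 4.1 Overview of strategy

The superlevel sets of a Gaussian are balls. A well-conditioned flow changes densities by a bounded factor, so it places a topological ball between any two sufficiently separated superlevel sets of the target. Conversely, we show that controlled balls between the level sets can be assembled into a well-conditioned flow.

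Both theorems thereby become questions about the existence of such balls. Padding provides the room to construct them, and the Fox–Artin arc shows that they may not exist otherwise. Complete proofs of the lemmas sketched here are in the appendices.

### 4.2 Flows place balls between level sets

**Lemma 2.** *Let $q$ be an $L$-Lipschitz density on $\mathbb R^m$, with $L\ge1$, and let $f$ be a $(K,\epsilon)$-flow for $q$. Put $\eta=CLK^{m+1}\epsilon^{1/(m+2)}$. If $8K^{2m}\eta\le a\le\max q$, then the ball $B_r=\{\gamma_m\ge a/(4K^m)\}$ lies in $\mathcal C$ and*
$$\{q\ge a\}\subset f(B_r)\subset\{q\ge a/(8K^{2m})\}.$$

For an exact transport, this is the change-of-variables formula. Appendix A handles the Wasserstein error by testing against small bumps.

### 4.3 Balls between level sets give flows

**Definition 6.** A *$k$-enclosure* of $U$ at height $h$ is a controlled ball $Z\subset\mathbb R^{d+k}$ with
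$$\{U\le h\}\times\{0\}\ \subset\ Z\ \subset\ \{U\le h+\Delta\}\times\mathbb R^k.$$

**Lemma 3.** *Let $p\propto e^{-U}$ be $N$-regular with $N$ polynomial, and let $k\ge1$. Suppose $U$ has a $k$-enclosure at every height in $[0,h^*]$. Then some orientation-preserving $C^1$ diffeomorphism sends $\gamma_{d+k}$ exactly to $p\times\gamma_k$ and has singular values in $[1/P,P]$ everywhere.*

There are polynomially many levels, so composing one map per level could cost an exponential factor. We instead define the flow separately on each shell between consecutive balls. A quantitative disk theorem makes the pieces agree along their boundaries, and each point passes through only boundedly many controlled maps. The resulting density is correct up to a polynomial factor, which a triangular map removes. See Appendix B.

### 4.4 Padding turns retractions into balls

The next construction adapts the graph trick of Klee (1955).

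**Lemma 4.** *Let $U$ be $N$-regular with $N$ polynomial, and let $0\le h\le h^*$. If a $P$-Lipschitz map $\rho:\mathbb R^d\to\{U\le h+\Delta\}$ fixes $\{U\le h\}$, then $U$ has a $d$-enclosure at height $h$.*

*Proof.* Choose a polynomial $R$ with $\{U\le h\}\subset B_R$ and $R\ge1$. Choose an inverse polynomial $\tau$ such that $U\le h+\Delta+1$ within distance $3\tau$ of $\{U\le h+\Delta\}$. Mollify $\rho$ to a map $\tilde\rho$ with $|\tilde\rho-\rho|\le\tau$ and polynomial first and second derivatives. Define
$$\Phi^{-1}(x,v)=\Big(\frac{x+v}{2R},\ \frac{x-\tilde\rho(x+v)}{2\tau}\Big).$$
This is a composition of two shears and a linear map, so $\Phi$ is controlled.

If $U(x)\le h$, both components of $\Phi^{-1}(x,0)$ have norm at most $1/2$, so $(x,0)\in\Phi(B_1)$. If $(x,v)\in\Phi(B_1)$, then $|x-\rho(x+v)|\le3\tau$, so $U(x)\le h+\Delta+1$. ∎

### 4.5 The hard mixture

With $\alpha$ from Fact 1, set $\alpha_n(t)=\alpha(nt)/n$, $\sigma=n^{-3}$ and $T_n=n^{-4}\mathbb Z\cap[-n,n]$. Define
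$$p_n=\frac13\Big[\mathcal N(-ne_1,I)+\mathcal N(ne_1,I)+\frac1{|T_n|}\sum_{t\in T_n}\mathcal N(\alpha_n(t),\sigma^2I)\Big]. \tag{3}$$

A typical superlevel set is roughly two large balls joined by a thin tube. Each stitch has length about $1/n$, so lowering the level by a constant factor lets each ball swallow another stitch.

**Lemma 5.** *The density $p_n$ is $n^C$-regular. With $M=n$, its potential has a $1$-enclosure at every height in $[0,h^*]$.*

The extra coordinate stores the position along the thread. One can then subtract the corresponding point of the thread from $x$, which straightens it.

**Lemma 6.** *There are a compact set $X_n\subset\mathbb R^3$ and a loop $\ell_n$ in its complement such that:*

1. *$p_n\ge c_0$ on $X_n$, for an absolute constant $c_0>0$;*
2. *$p_n\le Ce^{-n^2/2}$ on $\ell_n$;*
3. *$\ell_n$ is not null-homotopic in $\mathbb R^3\setminus X_n$.*

Here $X_n$ is the thread together with a disk across each end. The disks prevent the chain from unravelling. Both lemmas are proved in Appendix C.

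### 4.6 Putting the pieces together

**Theorem 1(a).** Fix $K>K_k(p)$ and $0<a\le\max p$. Put $m=d+k$, $D=\{p\ge a\}$ and $\pi(x,v)=x$. Take a $(K,\epsilon)$-flow $f$ for $p\times\gamma_k$ with $\epsilon$ small, and apply Lemma 2 at level $a\gamma_k(0)$. This gives
$$D\times\{0\}\subset f(B_r),\qquad \pi(f(B_r))\subset\{p\ge a/(8K^{2m})\}.$$

The radius $r$ does not depend on $\epsilon$, so we may assume that $\mathcal C$ has radius greater than $r+2K^2r$. A segment joining two points of $f(B_r)$ has length at most $2Kr$, so its preimage cannot leave $\mathcal C$. Hence $f^{-1}$ is $K$-Lipschitz on $f(B_r)$.

By Kirszbraun's theorem and projection onto $B_r$, the map $x\mapsto f^{-1}(x,0)$ extends from $D$ to a $K$-Lipschitz map $g:\mathbb R^d\to B_r$. Then $\rho=\pi\circ f\circ g$ is $K^2$-Lipschitz, fixes $D$, and takes values in $\{p\ge a/(8K^{2m})\}$.

**Theorem 1(b).** Take $M=N\Lambda(p)$ and $\Delta=\log(2\Lambda(p))$. Apply Lemma 4, Lemma 3 and Section 3.2.

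**Theorem 2(a).** Lemmas 5 and 3 give an exact transport for $k=1$. Extend it by the identity in any further coordinates and apply Section 3.2.

**Theorem 2(b).** The density $p_n$ is $\sigma^{-4}=n^{12}$-Lipschitz. Consider Lemma 2 with $m=3$ and $a=c_0$. If its hypothesis fails, then $K^{10}\ge cn^{-12}\epsilon^{-1/5}$, and we are done. Otherwise
$$X_n\subset f(B_r)\subset\{p_n\ge c_0/(8K^6)\}.$$
The set $\mathbb R^3\setminus f(B_r)$ is simply connected and misses $X_n$, so it cannot contain $\ell_n$. Thus $\ell_n$ meets $f(B_r)$, and $c_0/(8K^6)\le Ce^{-n^2/2}$.

The statement for $d\ge4$ follows by rotating the example, as shown in Appendix C.4. ∎

## 5 Related Work

The closest work is Lee et al. (2021), whose setting we use, and Koehler et al. (2021), who reported the empirical benefit of Gaussian padding. Draxler et al. (2024) prove universality with individually bi-Lipschitz blocks, which does not bound the conditioning of their composition. Approximation of diffeomorphisms together with their derivatives is studied by Turaev (2010), Lyu et al. (2022) and Ishikawa et al. (2022).

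Lipschitz transports beyond log-concavity are known for log-Lipschitz perturbations (Fathi et al., 2023; Gwóźdź, 2026). These are dimension-free sufficient conditions, while Theorem 1 is a characterization in fixed dimension. Lower bounds have been derived from regions of very high or low density (Verine et al., 2021), from separated modes (Tam et al., 2026), and from supports that are not homeomorphic (Cornish et al., 2020).

Cornish et al. escape their obstruction with auxiliary variables that are integrated out, so only a marginal is matched. Dupont et al. (2019) pad with zeros to represent maps that an ODE flow cannot. Here all densities are positive and the full product $p\times\gamma_k$ must be matched. We know of no earlier superpolynomial separation between $K_0$ and $K_1$.

Our methods have classical topological models. Andrews and Curtis (1962) showed that $\mathbb R^m$ modulo any arc becomes Euclidean after multiplication by a line. McMillan (1964) gave a criterion, in terms of loops in the complement, for a set to be an intersection of nested balls. Brown (1961) showed that an increasing union of open balls is Euclidean. Our contribution is to connect these ideas to conditioning and to carry them out with polynomial bounds.

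## 6 Conclusion

In fixed dimension, the padded approximation theorem of Lee et al. extends precisely to those regular densities whose superlevel sets are approximate Lipschitz retracts. For $d\ge3$, removing the padding can raise the conditioning on this class from polynomial to exponential. We leave open whether one padded coordinate always suffices in Theorem 1(b), and whether a separation exists in the plane.

## A Proof of Lemma 2

Put $\delta=\epsilon^{1/(m+2)}$ and $\mu=f_\#(\gamma_m|_{\mathcal C})$. Since $\gamma_m(\mathcal C)\ge3/4$, the radius of $\mathcal C$ exceeds $1\ge\delta$. Note that the density $\gamma_m$ is $1$-Lipschitz.

A ball of radius $\varrho$ supports a nonnegative function $\psi$ with integral $1$ and Lipschitz constant $C\varrho^{-m-1}$. For this function,
$$\Big|\int\psi\,d\mu-\int\psi\,q\Big|\le C\varrho^{-m-1}\delta^{m+2}. \tag{4}$$

Given $z\in\mathcal C$, choose $z'$ with $z\in B(z',\delta)\subset\mathcal C$. Since $\|Df^{-1}\|\le K$ on $f(\mathcal C)$, pulling back segments shows that $B'=B(f(z'),\delta/K)$ lies in $f(B(z',\delta))$. On $B'$, the density $q$ is within $2LK\delta$ of $q(f(z))$. The density of $\mu$ there lies between $K^{-m}(\gamma_m(z)-2\delta)$ and $2K^m(\gamma_m(z)+2\delta)$. Applying (4) to $B'$ gives
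$$K^{-m}\gamma_m(z)-\eta\le q(f(z))\le2K^m\gamma_m(z)+\eta. \tag{5}$$

A ball of radius $\delta$ touching $\mathcal C$ from outside has Gaussian mass at most $\delta^{m+2}$. Hence $\gamma_m\le C\delta$ on $\partial\mathcal C$, and (5) gives $q\le CLK^{m+1}\delta$ on $f(\partial\mathcal C)$.

Now let $x\notin f(\mathcal C)$. Either $x$ is within $\delta$ of $f(\partial\mathcal C)$, or $\mu(B(x,\delta))=0$, in which case (4) gives $q(x)\le CL\delta$. After enlarging the constant in $\eta$, we therefore have $q\le\eta$ outside $f(\mathcal C)$ and $\gamma_m\le\eta$ on $\partial\mathcal C$.

Finally, let $a\ge8K^{2m}\eta$. If $q(x)\ge a$, then $x=f(z)$ with $z\in\mathcal C$, and (5) gives $\gamma_m(z)\ge a/(4K^m)$. This is the first inclusion. Since $a/(4K^m)>\eta$, we have $B_r\subset\mathcal C$. The left side of (5) then gives the second inclusion. ∎

## B Proof of Lemma 3

Put $m=d+k$ and $E(x,v)=U(x)+|v|^2/2$. Fix a smooth nonincreasing function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

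We obtain controlled maps of the line by mollifying increasing piecewise linear functions. It suffices that there are boundedly many corners, all in $[-P,P]$ and at least $1/P$ apart, and that the slopes lie in $[1/P,P]$. Applied radially, this gives a controlled *squeeze* $S_{a,b,\tau}$, equal to $z\mapsto\tau z$ on $B_a$ and to the identity outside $B_b$. It exists whenever $a\ge1$, $a+1/P\le b\le P$ and $1/P\le\tau\le1$.

### B.1 Thickening an enclosure

**Lemma 7.** *For each $h\in[0,h^*]$, there is a controlled ball containing $\{E\le h\}$ and contained in $\{E\le h+\Delta+4\}$.*

*Proof.* Let $\Phi(B_1)$ be an enclosure at height $h$. Replace it by $\Phi(B_{1+1/P})$, and then shrink the $v$ coordinates by a polynomial factor. This gives a controlled ball $Z$ and an inverse polynomial $\tau$ with
$$\{U\le h\}\times B_\tau\subset Z\subset\{U\le h+\Delta+1\}\times B_1.$$

Let $\zeta(t)=1+\log(1+e^t)$, so that $\max(t,1)\le\zeta(t)\le\max(t,0)+2$. Let $b^2=1+1/(h+2)$. The map
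$$\Theta(x,v)=\Big(x,\ \sqrt{2\zeta(h-U(x))}\ S_{1,b,\tau}^{-1}(v)\Big)$$
is controlled. Since $S_{1,b,\tau}^{-1}(B_\tau)=B_1$, the set $\Theta(Z)$ contains $\{E\le h\}$. Since $S_{1,b,\tau}^{-1}(B_1)\subset B_b$ and $\zeta(h-U)\le h+2$, on $\Theta(Z)$ we have
$$E\le U+\zeta(h-U)+1\le\max(U,h)+3\le h+\Delta+4.\qquad∎$$

### B.2 A quantitative disk theorem

We follow the classical argument (Palais, 1960) and keep track of its cost.

**Lemma 8.** *Let $r\ge1$ and $r+1/P\le r'\le P$. Let $\psi$ be an orientation-preserving controlled map with $\psi(B_{r+1/P})\subset B_{r'}$. Then some controlled map $G$ equals $\psi$ on $B_r$ and the identity outside $B_{r'}$.*

*Proof.* Say that a map *localizes* if it agrees, on some ball $B_{1/P}$, with a controlled map that is the identity outside $B_{r'}$. If $g_1$ and $g_2$ localize and $g_1(0)=0$, then $g_2\circ g_1$ localizes.

Let $b=\psi(0)$. Since $\psi(B_r)\supset B(b,1/P)$, we have $|b|\le r'-1/P$. By the singular value decomposition, $\psi$ is the composition of the following maps, in order:

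- $\psi_0=D\psi(0)^{-1}(\psi-b)$;
- a rotation, $m$ coordinate scalings with factors in $[1/P,P]$, and another rotation;
- the translation by $b$.

We check that each localizes, taking $\tau$ to be a sufficiently small inverse polynomial.

For $\psi_0$, use $z+\chi(|z|/\tau)(\psi_0(z)-z)$. Near $0$ we have $|\psi_0(z)-z|\le P|z|^2$ and $\|D\psi_0(z)-I\|\le P|z|$. So this map has Jacobian within $1/2$ of $I$ everywhere.

For a rotation $e^W$, with $W$ skew and $\|W\|\le\pi$, use $e^{\chi(2|z|)W}z$. Its inverse is $e^{-\chi(2|z|)W}z$.

Each remaining map changes only the coordinate $z_1$ in some orthonormal frame. Let $r''=(|b|+r')/2$. Choose an increasing controlled $g:\mathbb R\to\mathbb R$ that performs this change on $[-1/P,1/P]$ and is the identity outside $[-r'',r'']$. Use
$$(z_1,z')\mapsto\big(z_1+\chi(|z'|/\tau)(g(z_1)-z_1),\ z'\big).$$
This is the identity outside $B_{r'}$. The $z_1$-derivative of its first component is a convex combination of $1$ and $g'$, so it is controlled.

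Thus some controlled $H$ equals $\psi$ on $B_{\tau r}$, after decreasing $\tau$, and equals the identity outside $B_{r'}$. With $S=S_{r,r+1/P,\tau}$, set
$$G=(\psi\circ S^{-1}\circ\psi^{-1})\circ H\circ S.$$
All three factors are the identity outside $B_{r'}$. For $z\in B_r$ we have $H(Sz)=\psi(\tau z)$, so $G(z)=\psi(z)$. ∎

### B.3 The tails

**Lemma 9.** *There is an orientation-preserving controlled $\Psi$ such that $D\Psi$, $D\Psi^{-1}$ and $D^2\Psi$ are bounded by $P$ everywhere. Whenever $r^2/2\ge h^*$, it satisfies $\Psi(B_r)=\{E\le r^2/2\}$ and $E\circ\Psi=r^2/2$ on $\partial B_r$.*

*Proof.* Let $s=\sqrt{2E}$, so that $\nabla s=\nabla E/s$ and $\nabla^2s=(\nabla^2E-\nabla s\nabla s^\top)/s$. For $|z|\ge4N$, (1) and (2) give
$$\frac{|z|}{2\sqrt N}\le s\le P|z|,\qquad|\nabla s|\le P,\qquad\partial_rs\ge\frac1P,\qquad\|\nabla^2s\|\le\frac P{|z|}.$$
Define
$$\tilde s(z)=\chi\Big(\frac{|z|}{4N}\Big)\frac{|z|}{2\sqrt N}+\Big(1-\chi\Big(\frac{|z|}{4N}\Big)\Big)s(z).$$
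Differentiating the cutoff contributes a nonnegative term to $\partial_r\tilde s$. So $\tilde s$ satisfies the same four bounds for all $z\ne0$.

Set $\Psi^{-1}(z)=\tilde s(z)z/|z|$. This map is linear near $0$ and bijective on each ray. In a radial and tangential frame its Jacobian is triangular, with diagonal entries $\partial_r\tilde s$ and $\tilde s/|z|$. The derivative bounds follow. Finally, $E$ and $\tilde s^2/2$ are both less than $h^*$ on $B_{8N}$, and they agree outside it. ∎

### B.4 Correcting the density

**Lemma 10.** *Let $g\in C^1(\mathbb R^m)$ satisfy $1/L\le g\le L$ and $|\nabla g|\le L$, where $L\ge2$. The Knothe–Rosenblatt map $T$ from the density proportional to $g\gamma_m$ to $\gamma_m$ is an orientation-preserving $C^1$ diffeomorphism with $\|DT\|,\|DT^{-1}\|\le L^C$.*

*Proof.* Let $\varphi$ and $\mathsf N$ be the standard normal density and distribution function. The conditional density of $z_i$ given $z_{<i}$ is $g_i(z_{\le i})\varphi(z_i)$, where $g_i$ is a ratio of two Gaussian averages of $g$. Hence $L^{-2}\le g_i\le L^2$ and $|\nabla g_i|\le2L^4$. By definition,
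$$T_i=\mathsf N^{-1}(G_i),\qquad G_i=\int_{-\infty}^{z_i}g_i(z_{<i},t)\varphi(t)\,dt.$$

Put $u=\mathsf N(z_i)$. Both $G_i/u$ and $(1-G_i)/(1-u)$ lie in $[L^{-2},L^2]$. The function $I=\varphi\circ\mathsf N^{-1}$ is concave, symmetric about $1/2$, and vanishes at $0$. Therefore
$$\frac{\varphi(T_i)}{\varphi(z_i)}=\frac{I(G_i)}{I(u)}\in[L^{-2},L^2],\qquad \partial_iT_i=\frac{g_i\,\varphi(z_i)}{\varphi(T_i)}\in[L^{-4},L^4].$$

For $j<i$ we have $\int_{\mathbb R}\partial_jg_i\,\varphi=0$. Integrating over the smaller tail gives
$$|\partial_jG_i|\le2L^4\min(u,1-u)\le4L^4I(u),$$
so $|\partial_jT_i|\le4L^6$. Since $T$ is triangular, these bounds prove the lemma. ∎

### B.5 Gluing the shells

Put $h_j=j(\Delta+5)$ and $r_j=\sqrt{2h_j}$. Let $J$ be the first index with $h_J\ge h^*$. For $1\le j<J$, Lemma 7 gives controlled maps $\Phi_j$ with
$$\{E\le h_j\}\subset\Phi_j(B_{r_j})\subset\{E\le h_{j+1}-1\}. \tag{6}$$
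Precomposing with a reflection if necessary, we make them orientation-preserving. The map $\Phi_J=\Psi$ also satisfies (6).

By (1) and (6),
$$\Phi_j(B_{r_j+1/P})\subset\{E\le h_{j+1}\}\subset\Phi_{j+1}(B_{r_{j+1}}).$$
Also $r_{j+1}-r_j\ge1/P$. So Lemma 8 gives a controlled $G_j$ equal to $\Phi_{j+1}^{-1}\circ\Phi_j$ on $B_{r_j}$ and to the identity outside $B_{r_{j+1}}$. Define
$$F(z)=\begin{cases}\Phi_1(z),&|z|\le r_1,\\ \Phi_{j+1}(G_j(z)),&r_j\le|z|\le r_{j+1},\quad 1\le j<J,\\ \Psi(z),&|z|\ge r_J.\end{cases}$$

On $\partial B_{r_j}$, both adjacent formulas agree with $\Phi_j$ to second order. The $j$-th shell is mapped bijectively onto the region between $\Phi_j(B_{r_j})$ and $\Phi_{j+1}(B_{r_{j+1}})$. Thus $F$ is a $C^2$ diffeomorphism. Each formula involves at most two controlled maps, and $r_J$ is polynomial. Together with Lemma 9, this bounds $DF$, $DF^{-1}$ and $D^2F$ by $P$ everywhere.

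By (6), $\big|E(F(z))-|z|^2/2\big|\le2(\Delta+5)$, and this difference vanishes outside $B_{r_J}$. Hence
$$g(z)=e^{|z|^2/2-E(F(z))}\det DF(z)$$
satisfies $1/P\le g\le P$ and $|\nabla g|\le P$. The pullback of $p\times\gamma_k$ under $F$ is proportional to $g\gamma_m$. With $T$ from Lemma 10, the map $F\circ T^{-1}$ proves Lemma 3. ∎

For Remark 2, take $E=U$ and $F=\Psi$, which requires no enclosures. The difference above is then at most $h^*$, and Lemma 10 gives $K_0(p)\le e^{CN^3}$.

## C Analysis of the mixture

By Fact 1, some loop $\ell$ is not null-homotopic in $(\mathbb R\times S^2)\setminus\Gamma$. After a small perturbation it misses the line $\mathbb R\times\{\infty\}$, so it lies in $\mathbb R^3$. Fix an absolute constant $A\ge1$ such that:

- $|\alpha(t)-te_1|\le A$ and $|\alpha'(t)|\le A$ for all $t$;
- $\ell\subset B_A$ and $\operatorname{dist}(\ell,\Gamma)\ge1/A$;
- there is a smooth $\vartheta:\mathbb R^3\to\mathbb R$ such that $\alpha(\vartheta(x))$ is the point of $\Gamma$ nearest to $x$ whenever $\operatorname{dist}(x,\Gamma)\le1/A$, and such that $\vartheta(x)-x_1$ and its first two derivatives are bounded by $A$.

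To obtain $\vartheta$, take the nearest-point parameter on a tubular neighborhood of $\Gamma$ and interpolate to $x_1$ with a periodic cutoff. The bounds are uniform by periodicity. Put $\vartheta_n(x)=\vartheta(nx)/n$, so that $|\vartheta_n(x)-x_1|\le A/n$. We assume throughout that $n$ is large in terms of $A$.

### C.1 Regularity

Consider any mixture of Gaussians $\mathcal N(\mu_i,\sigma_i^2I)$ on $\mathbb R^3$ with $|\mu_i|\le3n$ and $\sigma_i\in\{1,\sigma\}$, in which the components with $\sigma_i=1$ have total weight $2/3$. Let $V_i=(x-\mu_i)/\sigma_i^2$. With expectations over the posterior distribution of $i$ given $x$,
$$\nabla U=\mathbb E V_i,\qquad\nabla^2U=\mathbb E[\sigma_i^{-2}]\,I-\operatorname{Cov}(V_i).$$

Dissipativity follows from $\langle x,V_i\rangle\ge(|x|^2-|\mu_i|^2)/(2\sigma_i^2)\ge|x|^2/2-5n^8$. If $w(x)$ is the posterior weight of the components with $\sigma_i=\sigma$, then
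$$\|\operatorname{Cov}(V_i)\|\le\mathbb E|V_i-x|^2\le9n^2+Cn^{12}(|x|+n)^2w(x).$$
For $|x|\ge6n$, we have $w(x)\le Cn^9e^{-(n^6-9)|x|^2/8}\le e^{-|x|^2}$. So the mixture is $n^C$-regular.

### C.2 Proof of Lemma 5

Fix a level $a=e^{-h}\max p_n$ with $0\le h\le h^*$. Define $r>0$ by $a=\sigma^{-3}e^{-r^2/2}$. Since $c\le\max p_n\le(2\pi)^{-3/2}\sigma^{-3}$, we have $2\le r\le P$. Put
$$Q_\pm(x)=|x\mp ne_1|^2,\qquad Q_0(x,t)=|x-\alpha_n(t)|^2/\sigma^2.$$
A mixture density is at most its largest component, so $\{p_n\ge a\}$ is contained in
$$Y=\{Q_-\le r^2\}\cup\{Q_+\le r^2\}\cup Y_0,\qquad Y_0=\bigcup_{|t|\le n}B(\alpha_n(t),\sigma r).$$

We interpolate between these three quadratics. Fix a smooth nondecreasing $\phi$ that vanishes on $(-\infty,-1]$ and satisfies $\phi(u)+\phi(-u)=1$. Set
$$\delta=\frac{A+1}n,\qquad s=\max(0,\ n-r-\delta),\qquad\lambda_\pm(t)=\phi(n(\pm t-s)),\qquad\lambda_0=1-\lambda_+-\lambda_-.$$
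Then $\lambda_0\ge0$. Moreover, $\lambda_0(t)>0$ implies $s>0$ and $|t|<s+1/n$, and hence $r<n$ and $|t|<n-1$. Define
$$Q(x,t)=\lambda_-(t)Q_-(x)+\lambda_+(t)Q_+(x)+\lambda_0(t)Q_0(x,t).$$

**Claim 1.** *There is an absolute $C_1$ such that $Q(x,\vartheta_n(x))\le r^2+C_1$ for all $x\in Y$.*

Let $t=\vartheta_n(x)$. We bound each quadratic that has positive weight. Suppose $\lambda_+(t)>0$, so that $x_1>s-\delta$. There is nothing to prove if $Q_+(x)\le r^2$. The other cases are as follows.

- If $Q_-(x)\le r^2$, then $Q_+(x)=Q_-(x)-4nx_1\le r^2+4(A+1)$.
- If $x\in Y_0$ and $r>3n$, then $|x-ne_1|\le2n+1+\sigma r\le r$.
- If $x\in Y_0$ and $r\le3n$, then $x$ is within $\delta$ of a point $t'e_1$ with $s-2\delta\le t'\le n$. Thus $|x-ne_1|\le n-s+3\delta\le r+4\delta$, and $Q_+(x)\le r^2+C$.

The case $\lambda_-(t)>0$ is symmetric.

Suppose $\lambda_0(t)>0$. Then $|x_1|<s+\delta=n-r$, so $x\in Y_0$. As $\sigma r\le n^{-2}\le1/(An)$, the point $\alpha_n(t)$ is the nearest point of the curve to $x$. Hence $Q_0(x,t)\le r^2$, which proves the claim.

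Write $H=r^2+C_1+1$.

**Claim 2.** *If $Q(x,t)\le H$ for some $t$, then $p_n(x)\ge cn^{-9}a$.*

Some quadratic with positive weight is at most $H$. If it is $Q_\pm$, then $p_n(x)\ge ce^{-r^2/2}=cn^{-9}a$. If it is $Q_0$, then $r<n$ and $|t|<n$. Some $t'\in T_n$ has $|\alpha_n(t')-\alpha_n(t)|\le A\sigma/n$, so $Q_0(x,t')\le(\sqrt H+A/n)^2\le r^2+C$. This gives $p_n(x)\ge cn^{-5}a$ and proves the claim.

Now complete the square:
$$Q(x,t)=w(t)|x-\beta(t)|^2+e(t).$$
Here $1\le w\le\sigma^{-2}$, and $\beta(t)$ is a convex combination of the centers that have positive weight.

We have $0\le e(t)\le H-1$. For $|t|\le n$, this follows from Claim 1 at $x=\alpha_n(t)$. For $|t|>n$, we have $e(t)=0$. Thus $\{Q(\cdot,t)\le H\}$ is the ball $B(\beta(t),\omega(t))$, where
$$\omega(t)^2=\frac{H-e(t)}{w(t)}\in[\sigma^2,H].$$
The functions $\beta,\omega$ and their first two derivatives are polynomially bounded.

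For an inverse polynomial $\tau$, define a map of $\mathbb R^3\times\mathbb R$ by
$$\Phi^{-1}(x,v)=\Big(\frac{x-\beta(t)}{\omega(t)},\ \tau t\Big),\qquad t=v+\vartheta_n(x).$$
This is a composition of three affine coupling blocks, and it is controlled.

If $x\in Y$ and $v=0$, then by Claim 1 the first component has squared norm $(Q-e)/(H-e)\le1-1/H$. Also $|t|\le P$. So for $\tau$ small enough, $Y\times\{0\}\subset\Phi(B_1)$.

If $(x,v)\in\Phi(B_1)$, then $Q(x,t)\le H$, and Claim 2 gives $U(x)\le h+O(\log n)$. Hence $\Phi(B_1)$ is a $1$-enclosure. ∎

### C.3 Proof of Lemma 6

Write $x=(x_1,y)$, put $b=n(n-1)$, and let
$$X=\big(\Gamma\cap\{|x_1|\le b\}\big)\cup\{|x_1|=b,\ |y|\le2A\}.$$
Let $j:\mathbb R^2\to S^2$ be a continuous map that fixes $\{|y|\le A\}$, stretches $\{A<|y|<2A\}$ radially onto $\{|y|>A\}$, and sends $\{|y|\ge2A\}$ to $\infty$. Define
$$G(x_1,y)=\begin{cases}(x_1,j(y)),&|x_1|<b,\\(x_1,\infty),&|x_1|\ge b.\end{cases}$$

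The map $G$ is continuous away from the two disks in $X$, and $G^{-1}(\Gamma)=\Gamma\cap\{|x_1|<b\}$. So it maps $\mathbb R^3\setminus X$ continuously into $(\mathbb R\times S^2)\setminus\Gamma$. It also fixes $\ell$. Hence $\ell$ is not null-homotopic in $\mathbb R^3\setminus X$.

Set $X_n=X/n$ and $\ell_n=\ell/n$. The disks of $X_n$ lie within distance $2$ of $\pm ne_1$, so $p_n\ge c$ there. Every other point of $X_n$ lies within $\sigma$ of some $\alpha_n(t)$ with $t\in T_n$, so $p_n\ge cn^{-5}\sigma^{-3}\ge c$ there.

The loop $\ell_n$ lies in $B_{A/n}$, at distance at least $1/(An)$ from the curve. So on $\ell_n$,
$$p_n\le e^{-(n-A/n)^2/2}+n^9e^{-n^4/(2A^2)}\le Ce^{-n^2/2}.\qquad∎$$

### C.4 Higher dimensions

For $(\xi,y)\in\mathbb R^{d-2}\times\mathbb R^2$, put $\Pi(\xi,y)=(|\xi|-n,y)$. Consider the density proportional to
$$\hat p(\xi,y)=\bar p(|\xi|,y),\qquad\bar p(u,y)=\tfrac12\big[p_n(u-n,y)+p_n(-u-n,y)\big].$$

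*Regularity.* By C.1, $\bar U=-\log\bar p$ is $n^C$-regular. It is smooth and even in $u$. Rotation preserves $\langle x,\nabla U\rangle$, and it adds only the Hessian eigenvalue $\partial_u\bar U/u$, which is bounded by $\sup|\partial_u^2\bar U|$. So the density is $n^C$-regular.

*Comparison with $p_n$.* Let $x_1\le-n$ and $\varrho=|x+ne_1|$. The centers $\pm ne_1$ are at distance at least $\varrho$ from $x$. The other centers in (3) are at distance at least $\varrho-A/n$, and $(\varrho-A/n)_+^2/\sigma^2\ge\varrho^2-1$. Hence $p_n(x)\le Cn^9e^{-\varrho^2/2}$. At the mirror image of $x$ in the plane $x_1=-n$, we have $p_n\ge ce^{-\varrho^2/2}$. Therefore
$$\tfrac12\,p_n\circ\Pi\le\hat p\le Cn^9\,p_n\circ\Pi. \tag{7}$$

*Upper bound.* The construction in C.2 works at any polynomial height. In its notation, let $\rho(x)=(\rho_1(x),\rho'(x))$ be the projection of $x$ onto $B(\beta(t),\omega(t))$, where $t=\vartheta_n(x)$. This map is $P$-Lipschitz and bounded by $P$. By Claims 1 and 2, it fixes $\{p_n\ge a\}$ and takes values in $\{p_n\ge cn^{-9}a\}$.

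Since $\beta_1\ge-n$, the map $\rho$ preserves the half-space $x_1\ge-n$. For $x_1\le-n+1$ we have $\lambda_-(t)=1$, so there $\rho$ is the projection onto a fixed ball centered at $-ne_1$. Consequently
$$\hat\rho(\xi,y)=\Big((\rho_1\circ\Pi+n)\frac{\xi}{|\xi|},\ \rho'\circ\Pi\Big)$$
agrees with the projection onto a centered ball for $|\xi|\le1$, and is $P$-Lipschitz on $\mathbb R^d$. It satisfies $\Pi\circ\hat\rho=\rho\circ\Pi$ and fixes $\{p_n\circ\Pi\ge a\}$. By (7), these maps satisfy the hypothesis of Lemma 4 with $\Delta=O(\log n)$. Lemma 3 then gives $K_d\le n^C$.

*Lower bound.* Let $\hat X=\Pi^{-1}(X_n)$, and lift $\ell_n$ to a loop $\hat\ell$ by setting $\xi=(x_1+n)e_1$. A null-homotopy of $\hat\ell$ avoiding $\hat X$ would project under $\Pi$ to one of $\ell_n$ avoiding $X_n$, so none exists. By (7), $\hat p\ge c$ on $\hat X$ and $\hat p\le Cn^9e^{-n^2/2}$ on $\hat\ell$.

The complement of a ball in $\mathbb R^d$ is simply connected. Applying Lemma 2 with $\epsilon$ small, as in Section 4.6, gives $8K_0^{2d}\ge cn^{-9}e^{n^2/2}$. For large $n$, this implies $K_0\ge e^{n^2/(5d)}$. ∎

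## D Proof of Lemma 1

Affine maps with positive determinant are networks, since they are generated by translations, elementary shears and positive coordinate scalings.

Call a vector field *elementary* if it has the form $\lambda(z)^jb$ or $\lambda(z)^j\mu(z)b$, where $j\ge0$ and $\lambda\ne0,\mu$ are linear forms with $\lambda(b)=0$ and $\mu(b)=1$. In suitable positively oriented linear coordinates, such a field $V$ is, up to sign, $z_1^je_2$ or $z_1^jz_2e_2$. For real $\tau$, the maps
$$z_2\mapsto z_2+\tau z_1^j,\qquad z_2\mapsto z_2\,(1+\tau z_1^j+\tau^2z_1^{2j})$$
are coupling blocks with positive polynomial scale. So there are networks of the form $z+\tau V(z)+O(\tau^2)$, with the error measured in $C^2$ on compact sets.

Elementary fields span all polynomial fields. Powers of linear forms span the polynomials, so it suffices to obtain $\lambda^ja$ when $\lambda(a)=1$ and $j\ge1$. As $m\ge2$, we can choose $b,\mu$ with $\lambda(b)=\mu(a)=0$ and $\mu(b)=1$. The field $(\lambda+\tau\mu)^j(b-\tau a)$ is elementary for every $\tau$. Its derivative at $\tau=0$ is $j\lambda^{j-1}\mu\,b-\lambda^ja$, which therefore lies in the span. Hence so does $\lambda^ja$.

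Now let $f$ and a ball be given, and enlarge the ball so that it is centered at $0$. After mollifying, we may assume that $f$ is a smooth embedding of a larger ball. After composing with an affine map, we may assume that $f(0)=0$ and $Df(0)=I$. Then $f_t(z)=f(tz)/t$ is a smooth isotopy of embeddings from the identity to $f$. Cutting off its velocity field writes $f$, on the given ball, as the time-one map of a smooth time-dependent vector field.

Approximate this field in $C^2$, on a large compact set, by a field that is polynomial in $(t,z)$. By Grönwall's inequality, the time-one maps are $C^1$-close on the ball. Write the polynomial field as a finite sum $\sum_ic_i(t)V_i$ with each $V_i$ elementary. Composing the networks above, with parameters $\tau c_i(t)$, gives a consistent one-step scheme for this ODE and for its variational equation. As $\tau\to0$, the resulting networks converge to the time-one map in $C^1$ on the ball. ∎
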